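# An odd-harmonic obstruction to finite-time quantum control with monotone fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov designs for finite-time quantum control try to reach an eigenstate exactly while the fidelity never decreases. We show that these two demands can be incompatible, even when the field is unbounded. We study closed $n$-level systems with one field and a controllable linearization at the target. Suppose that $n\ge3$, the transition frequencies from the target are odd multiples of the lowest one, and the higher transitions are weakly coupled. Then the least settling time under monotone fidelity diverges as the initial state approaches the target within an open cone. For three levels, with a field that drives only the two transitions to the target, this time is infinite on an open set. For every other spectrum, each state can be transferred exactly, with monotone fidelity, by a smooth and arbitrarily weak field. For three levels we find the coupling ratio that separates the two regimes. It equals $(4-\sqrt7)/3$ for the energies $0,1,3$. Below the critical ratio, a small detuning $\delta$ gives a worst-case local settling time of exact order $1/|\delta|$.

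## 1 Introduction

In Lyapunov control of a closed quantum system, the field is chosen so that a distance to the target, usually the infidelity, never increases. The field is computed by simulation and then applied in open loop. Asymptotic convergence is well understood when the linearization at the target is controllable [2,3]. It is natural to ask whether the same design principle can give exact arrival in finite time.

For two levels, Wang *et al.* [4] reached the target exactly by adding a waiting period and a terminal pulse to bang-bang Lyapunov control. Kuang, Guan and Dong [1] proposed a continuous fractional-power law for finite-time stabilization of a two-level system. They counted extensibility to higher dimensions among its advantages, and left that extension and the choice of exponent for future work. Fixed-time and prescribed-time designs for two levels followed [5,6], as did a design for ladder systems with $n-1$ fields [7].

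The closest negative results concern oscillators with sublinear friction. There, two solution curves stop in finite time while many others decay algebraically [8,9]. The closed loop of [1] has this form to leading order near the target, which casts doubt on its convergence theorem, and we do not use that theorem. These results treat one friction law at a time. They leave open whether a better law could always succeed.

Here we bound all single-field laws with monotone fidelity at once, including discontinuous, time-varying and unbounded ones. We assume throughout that the linearization is controllable, and obtain three results.

First, for odd-harmonic spectra with weakly coupled higher transitions, the settling time diverges near the target. For three levels with no further couplings, an open set of states can never reach the target (Theorem 6). Second, no other spectrum causes such a failure (Theorem 10). Third, for three levels we determine the critical coupling and the exact order of the settling time near resonance (Corollary 11). The positive results provide open-loop fields that depend on the initial state, rather than a continuous static feedback.

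The lower bound uses the equivalent control of sliding mode theory [12] and a standard normal form argument for reversible systems [13]. The converse is modelled on the principle that a proper matrix semigroup preserves a structure in a Grassmannian or an exterior power [10,11]. It also adapts the classical general position argument for curves [14, Ch. III]. We prove the versions that we need.

Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 analyzes its sharpness. Section 5 gives examples, and Section 6 concludes.

**Notation.** We regard $\mathbb C^m$ as a real Euclidean space of dimension $d=2m$, with $\langle x,x'\rangle=\operatorname{Re}(x^\dagger x')$. Spans, ranks, angles and adjoints $X^*$ refer to this real structure. $L_Z$ is the derivative along a vector field $Z$. Positive constants $c,C$ may change from line to line.

## 2 Monotone control of quantum systems

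### 2.1 Basic concepts

Let $n=m+1\ge2$ and consider
$$i|\dot\psi\rangle=(H_0+uH_1)|\psi\rangle,\qquad u(t)\in\mathbb R.\tag{1}$$
The target is an eigenstate $|0\rangle$ of $H_0$, up to phase. After adding multiples of the identity and changing the phases of the eigenvectors, we have
$$H_0=\begin{bmatrix}0&0\\0&\Omega\end{bmatrix},\qquad H_1=\begin{bmatrix}0&-ib^{\mathrm T}\\ ib&B\end{bmatrix},\tag{2}$$
where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$, $b\in\mathbb R^m$, and $B$ is Hermitian. Our standing assumption is
$$0<|\omega_1|<\dots<|\omega_m|,\qquad b_j>0\ \text{ for all }j,\qquad |b|=1.\tag{3}$$
Up to normalization, this says that the linearization at the target is controllable. The Lyapunov function is the infidelity used in [1],
$$V=1-|\langle0|\psi\rangle|^2 .$$

**Definition 1.** A locally integrable control on $[0,T)$ is *monotone* for a given initial state if $V$ is nonincreasing along the solution. The *least settling time* $T_*(\psi)$ is the infimum of the finite $T$ for which some monotone control gives $V(t)\to0$ as $t\uparrow T$. It is $\infty$ if there is no such $T$. The *local settling time* is
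$$T_{\rm loc}=\limsup_{V(\psi)\to0}T_*(\psi).$$

A lower bound on $T_*$ applies to every feedback design that makes $V$ nonincreasing, even if its gain diverges at the final time.

**Definition 2.** The spectrum is *odd-harmonic* if $n\ge3$ and every $\omega_j/\omega_1$ is an odd integer. In this case we scale time so that $|\omega_1|=1$.

### 2.2 Dynamics near the target state

Write $|\psi\rangle=(\psi_0,z)$. When $\psi_0\ne0$, the vector $w=z/\psi_0$ obeys
$$\dot w=Aw+u\,g(w),\qquad A=-i\Omega,\qquad g(w)=b-iBw+(b^{\mathrm T}w)w.\tag{4}$$
Put $r=|w|$ and $y=\langle b,w\rangle$. Then
$$V=\frac{r^2}{1+r^2},\qquad \frac{d}{dt}r^2=2uy(1+r^2).\tag{5}$$
Thus $u$ is monotone exactly when $uy\le0$ almost everywhere.

The operator $A$ is skew-adjoint. By (3), the vectors $b,Ab,\dots,A^{d-1}b$ form a basis; we call this the Kalman condition. Set
$$b(t)=e^{tA}b,\qquad K(t)=\langle b,b(t)\rangle=\sum_jb_j^2\cos\omega_jt .$$
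Let $P$ be the orthogonal projection onto the switching surface $\Pi=\{y=0\}$, and define
$$A'=PAP,\qquad a=-\frac{A^{-1}b}{|A^{-1}b|},\qquad \chi=\Big(\sum_jb_j^2\omega_j^2\Big)\Big(\sum_jb_j^2\omega_j^{-2}\Big).$$
Both $a$ and $Ab$ lie in $\Pi$, and the rotations $e^{tA'}$ fix $a$ and $b$. The angle $\varphi$ between $a$ and $Ab$ satisfies $\cos\varphi=\chi^{-1/2}$.

Monotonicity limits the pulse area even when the amplitude is free.

**Lemma 3.** If $r_0=r(0)$ is small enough, every monotone control satisfies
$$\int_0^t|u|\le Cr_0(1+t).$$
The constants depend only on upper bounds for $\|\Omega\|$ and $\|B\|$.

**Proof.** We have $r\le r_0$, so $\langle b,g(w)\rangle\ge1/2$ for small $r_0$. Also $\dot y=\langle b,Aw\rangle+u\langle b,g(w)\rangle$. Where $y\neq0$, the condition $uy\le0$ gives
$$\frac{d}{dt}|y|\le\|\Omega\|r_0-\frac{|u|}2.$$
Almost everywhere on $\{t:y(t)=0\}$, the derivatives of $y$ and $|y|$ vanish, so the same inequality holds there. Now integrate. ∎

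## 3 Lower bound on the settling time for odd-harmonic systems

In this section the spectrum is odd-harmonic, so $e^{\pi A}=-I$. The curve
$$v(s)=\frac{Pb(s)}{\sin s}$$
extends to an analytic $\pi$-periodic curve in $\Pi$, with $v(0)=Ab$. We say that the higher transitions are *weakly coupled* if
$$\sum_{j\ge2}|\omega_j|b_j^2\le b_1^2\qquad\text{and}\qquad\chi<2.\tag{6}$$
This holds for all $b$ near $(1,0,\dots,0)$. The second inequality means $\varphi<\pi/4$.

**Lemma 4.** Under (6), $v(s)\ne0$ and $\angle(v(s),a)\le\varphi$ for all $s$.

**Proof.** For odd $\omega$ and $|t|\le\pi/2$ we have $|\cos\omega t|\le|\omega|\cos t$. Hence $K\ge0$ on that interval. The vector $\eta(s)=Pb(s)$ solves $\eta'=A'\eta+K(s)Ab$ with $\eta(0)=0$, so
$$v(s)=\frac1{\sin s}\int_0^sK(t)\,e^{(s-t)A'}Ab\,dt.$$
For $0<|s|\le\pi/2$, this is a nontrivial nonnegative combination of vectors at angle $\varphi$ from $a$. The circular cone of half-angle $\varphi$ is convex and pointed, so the claim holds for these $s$. It also holds at $s=0$, and periodicity gives the rest. ∎

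We next consider motion within the switching surface. For small $x\in\Pi$, put
$$\bar u(x)=\frac{\langle Ab,x\rangle}{\langle b,g(x)\rangle},\qquad Z(x)=Ax+\bar u(x)g(x).$$
The field $Z$ is tangent to $\Pi$, preserves $|x|$, and has linear part $A'$. Let $\mu_1,\dots,\mu_{m-1}$ be the positive roots of
$$\sum_j\frac{b_j^2}{\omega_j^2-\mu^2}=0.\tag{7}$$

**Lemma 5.** Let $B=0$. In each of the following cases there is an analytic function $J(x)=\langle a,x\rangle+O(|x|^2)$ near $0\in\Pi$ with the stated property.

(i) If the $\mu_k$ are rationally independent and $N$ is a given positive integer, then $L_ZJ=O(|x|^{N+1})$.

(ii) If $n=3$, then $L_ZJ=0$.

**Proof.** Write $x=p+iq$ with $p,q\in\mathbb R^m$ and $b^{\mathrm T}p=0$, and put $\zeta=b^{\mathrm T}q$. Then $Z$ is given by
$$\dot p=(\Omega-\bar u\zeta)q+\bar ub,\qquad \dot q=-(\Omega-\bar u\zeta)p,\qquad \bar u=-\frac{b^{\mathrm T}\Omega q}{1-\zeta^2}.\tag{8}$$

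(i) The $\mu_k^2$ are the eigenvalues of $\Omega^2$ compressed to $b^\perp\subset\mathbb R^m$. The singular value decomposition of $\Omega:b^\perp\to\mathbb R^m$ therefore gives coordinates in which the linear part of (8) is
$$\dot p_k=\mu_kq_k,\qquad\dot q_k=-\mu_kp_k,\qquad\dot q_0=0,\qquad\text{with } q_0=\langle a,x\rangle .$$
The associated derivation $L_{A'}$ acts diagonally on monomials in $q_0$ and $q_k\pm ip_k$. By rational independence, the only monomials that it annihilates are products of $q_0$ and the $q_k^2+p_k^2$. None of these occurs in a polynomial that is odd under $p\mapsto-p$. Hence each real homogeneous polynomial odd in $p$ is the image under $L_{A'}$ of one that is even in $p$ and has the same degree.

By (8), $L_Z$ maps functions even in $p$ to functions odd in $p$. Starting from $J=q_0$, we can therefore cancel the lowest-degree part of $L_ZJ$ repeatedly while keeping $J$ even in $p$.

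(ii) Let $\Omega_{jk}$ be the entries of $\Omega$ in an orthonormal basis $b,b'$ of $\mathbb R^2$. Write $q=\zeta b+\sigma b'$ and $p=p'b'$. Then
$$\dot\zeta=-\Omega_{12}p',\qquad\dot\sigma=-(\Omega_{22}-\bar u\zeta)p',\qquad \bar u=-\frac{\Omega_{11}\zeta+\Omega_{12}\sigma}{1-\zeta^2}.$$
Define
$$\tilde J=\frac{\Omega_{11}+\Omega_{22}}2\arcsin\zeta+\Big(\frac{\Omega_{22}-\Omega_{11}}2\zeta-\Omega_{12}\sigma\Big)\sqrt{1-\zeta^2}.$$
Differentiation gives
$$\partial_\zeta\tilde J=(\Omega_{22}-\bar u\zeta)\sqrt{1-\zeta^2},\qquad \partial_\sigma\tilde J=-\Omega_{12}\sqrt{1-\zeta^2},$$
so $L_Z\tilde J=0$. The linear part of $\tilde J$ is $\Omega_{22}\zeta-\Omega_{12}\sigma=(\det\Omega)\,b^{\mathrm T}\Omega^{-1}q$. This is a nonzero multiple of $\langle a,x\rangle$, so rescaling gives $J$. ∎

The lower bound applies to initial states in the open cone
$$\mathcal D=\Big\{w:\ \sum_j|a_j||w_j|<\frac{|w|}{\sqrt2}\Big\}.$$
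Under (6) we have $\sum_{j\ge2}|a_j|^2<1/2$, so $\mathcal D$ contains every nonzero $w$ with $w_1=0$.

**Theorem 6.** Let the spectrum be odd-harmonic and let (6) hold. Choose $N$ in one of the following ways:

(a) $N=1$, with $B$ arbitrary;

(b) $N$ is any positive integer, if $B=0$ and the $\mu_k$ are rationally independent;

(c) $N=\infty$, if $B=0$ and $n=3$.

Then there are $c,C,\varepsilon>0$ with the following property. Shift each $\omega_j$ in $H_0$ by at most $\delta\in[0,1/2]$. If $w(0)\in\mathcal D$ and $V_0=V(0)<\varepsilon$, then every monotone control satisfies
$$V(t)\ge c\,e^{-Ct}V_0\qquad\text{whenever}\qquad(\delta+V_0^{N/2})\,t\le c,\tag{9}$$
where $V_0^\infty=0$. In particular,
$$T_*\ge\frac{c}{\delta+V_0^{N/2}}.$$
In case (c) with $\delta=0$, no monotone control reaches the target in finite time.

**Proof.** The symbols $A,a,v,Z$ and $\mathcal D$ refer to the unshifted spectrum. The proof has three steps.

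**Step 1.** Introduce coordinates on a cone that contains $\pm b$.

**Step 2.** Construct a barrier around $\pm b$.

**Step 3.** Show that the decay is at most exponential outside the barrier.

**Proof of Step 1.** Consider
$$w=re^{-sA}\xi,\qquad r>0,\quad s\in\mathbb R/2\pi\mathbb Z,$$
where $\xi\in\Pi$ is a unit vector with $\theta:=\angle(\xi,a)<\pi/2-\varphi$. By Lemma 4,
$$y=r\sin s\,\langle v(s),\xi\rangle,\qquad\langle v(s),\xi\rangle>0.\tag{10}$$
Thus the free orbit of $\xi$ meets $\Pi$ only at $\pm\xi$, and does so transversally. Since $-\xi$ violates the angle condition, $(r,s,\xi)$ are smooth coordinates on an open cone $U$. In $U$, monotonicity means $u\sin s\le0$.

Fix $\theta_1\in(\varphi,\pi/4)$, and define the subcones
$$U_1=\{\theta\le\theta_1\},\qquad U_2=\{\theta\le\pi/4\},\qquad\mathcal B=\{\theta_1\le\theta\le\pi/4\}$$
of $U$. They are closed in $\mathbb C^m\setminus\{0\}$. For $w\in U_2$,
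$$\frac{r}{\sqrt2}\le\langle a,e^{sA}w\rangle\le\sum_j|a_j||w_j|,$$
so $\mathcal D\cap U_2=\emptyset$. Since $K(\pi/2)=0$, we have $b=e^{-\pi A/2}v(\pi/2)$. By Lemma 4, $\pm b$ lie in the interior of $U_1$. Consequently
$$|Pw|\ge c|w|\qquad(w\notin U_1).\tag{11}$$

**Proof of Step 2.** In case (a), take $J(x)=\langle a,x\rangle$. In cases (b) and (c), take $J$ from Lemma 5. Define
$$\rho=\frac{J(r\xi)}r=\cos\theta+O(r),\qquad\Psi=r\langle\nabla\rho,g\rangle .$$
Both are smooth functions of $(r,s,\xi)$ up to $r=0$, and $\rho$ is constant along the unshifted free flow.

The function $r\cos\theta$ has gradient $a$ at $s=0$. Indeed, it agrees with $\langle a,\cdot\rangle$ on $\Pi$ near $r\xi$, and both functions have zero derivative in the transversal direction $A\xi$. By invariance under the free flow, its gradient at a general point is $e^{-sA}a$. It follows that
$$\Psi(0,s,\xi)=\sin s\,\langle a-\xi\cos\theta,\ v(s)\rangle.\tag{12}$$
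On $\mathcal B$, the vector $a-\xi\cos\theta$ is nonzero and makes the angle $\pi/2-\theta<\pi/2-\varphi$ with $a$. By Lemma 4, the inner product in (12) is positive.

We claim that on $\mathcal B$, for small $r$,
$$|\Psi(r,0,\xi)|+|\Psi(r,\pi,\xi)|\le Cr^N,\tag{13}$$
where the right side is zero if $N=\infty$. In case (a), this follows from (12) and smoothness.

In the other cases, differentiate $\rho$ along $Z$ at $s=0$. This gives $\bar u\Psi=L_ZJ$. By (10), $\bar u\ge cr$ there, so Lemma 5 bounds the first term of (13). Since $B=0$, both $g$ and $\rho$ are even in $w$. Hence $\Psi(r,\pi,\xi)=-\Psi(r,0,\xi)$, which proves (13).

Now put
$$E=\frac{1+\cos s}2\,\Psi(r,0,\xi)+\frac{1-\cos s}2\,\Psi(r,\pi,\xi).$$
Then $\Psi-E=\tilde\Psi\sin s$ with $\tilde\Psi$ smooth. By (12) and compactness, $\tilde\Psi>0$ on $\mathcal B$ for small $r$. Thus $u\Psi\le C|u|r^N$ for a monotone control.

The frequency shift adds a term of size at most $\delta r$ to $\dot w$, and $|\nabla\rho|\le C/r$. We conclude that
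$$\dot\rho\le C|u|r^{N-1}+C\delta\qquad\text{on }\mathcal B.\tag{14}$$

**Proof of Step 3.** Suppose that a trajectory from $\mathcal D$ enters $U_1$ by time $t$, without having reached $0$. It must then traverse $\mathcal B$ from $\theta=\pi/4$ to $\theta=\theta_1$. Integrating (14) over this passage and applying Lemma 3 gives
$$\cos\theta_1-\frac1{\sqrt2}-Cr_0\le Cr_0^N(1+t)+C\delta t .$$
For small $r_0$, this forces $(\delta+r_0^N)t\ge c$. Since $r_0^2$ is comparable to $V_0$, we can choose the constant in (9) so that the trajectory avoids $U_1$ on that time interval, as long as $w\ne0$.

We have $|Pg(w)|\le Cr$. Hence (11) gives
$$\Big|\frac d{dt}Pw\Big|\le C(1+|u|)\,|Pw|.$$
By Lemma 3, $r(t)\ge|Pw(t)|\ge ce^{-Ct}r_0$. This excludes $w=0$ and proves (9). ∎

**Remark 7.** The independence condition in (b) holds for almost every $b$. Indeed, the left side of (7) equals $\prod_k(\mu_k^2-\mu^2)/\prod_j(\omega_j^2-\mu^2)$, so each $b_j^2$ is a polynomial in the $\mu_k$. The rationally dependent tuples form a null set, and so does their image in the simplex $\sum_jb_j^2=1$. Thus, for $B=0$ and almost every $b$ satisfying (6), $T_*$ grows faster than every power of $1/V_0$ on $\mathcal D$.

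## 4 Analysis of the sharpness of the obstruction

For $n=3$ with $|\omega_1|=1$ and $|\omega_2|=h\ge3$ odd, put $\beta=b_2/b_1$. Then
$$\chi=1+\Big(\frac{(h-1/h)\beta}{1+\beta^2}\Big)^2 .$$
The positive solutions of $\chi=2$ are $\beta_h$ and $1/\beta_h$, where
$$\beta_h=\frac{h^2-1-\sqrt{h^4-6h^2+1}}{2h}.\tag{15}$$
At $\beta=h^{-1/2}$ we have $\chi=1+(h-1)^2/h>2$, so $\beta_h<h^{-1/2}<1/\beta_h$. Therefore
$$(6)\iff\beta<\beta_h,\qquad\quad(h\beta^2\le1\text{ and }\chi\le2)\iff\beta\le\beta_h.\tag{16}$$

We now return to an arbitrary spectrum satisfying (3). Choose $\tau>0$ with $K>1/2$ on $[-\tau,\tau]$. Let $\mathcal C_+$ be the interior of the convex cone generated by $\{b(-s):0\le s\le\tau\}$, and let $\mathcal C=\mathcal C_+\cup(-\mathcal C_+)$.

**Lemma 8.** Let $x\in\mathcal C$. Every sufficiently small $w$ whose direction is sufficiently close to that of $x$ is steered to $0$ at time $\tau$ by a monotone control $u\in C_c^\infty(0,\tau)$ with $\|u\|_\infty\le C|w|$.

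**Proof.** Take $x\in\mathcal C_+$; for $-\mathcal C_+$, reverse the sign of the control. Put $\hat f=\int_0^\tau f(s)b(-s)\,ds$. The vectors $\hat f$ with $0\le f\in C_c^\infty(0,\tau)$ form a convex cone with interior $\mathcal C_+$. So we can choose such functions $f_1,\dots,f_d$ for which the $\hat f_i$ form a basis in which $x$ has positive coordinates.

For small $\gamma\in\mathbb R^d$, set $f=\sum\gamma_if_i$ and $u=-f$. Solving (4) backwards from $w(\tau)=0$ gives
$$w(t)=\int_t^\tau e^{(t-s)A}g(w(s))f(s)\,ds .$$
If all $\gamma_i\ge0$, then
$$y(t)=\int_t^\tau\big(K(t-s)+O(|\gamma|)\big)f(s)\,ds\ge0,$$
so $u$ is monotone. The map $\gamma\mapsto w(0)$ has the invertible derivative $\gamma\mapsto\sum\gamma_i\hat f_i$ at $0$. Its local inverse has positive coordinates at the stated vectors $w$. ∎

It remains to steer every direction into $\mathcal C$. For $\kappa\ge0$, the feedback $u=-\kappa(t)y$ is monotone, and its linearization is
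$$\dot x=Ax-\kappa(t)\langle b,x\rangle b.\tag{17}$$
Put $P_\vartheta=I-\vartheta\langle b,\cdot\rangle b$. Let $\mathcal S_0$ be the semigroup generated by $e^{tA}$ $(t\in\mathbb R)$ and $P_\vartheta$ $(0\le\vartheta<1)$, and let $\mathcal S$ be its closure.

Every element of $\mathcal S$ is a limit of transition matrices of (17) with smooth gains $\kappa\ge0$ that vanish near the endpoints. Indeed, short pulses approximate $P_\vartheta$, and recurrence of the free flow approximates negative times.

Choose $s_1,\dots,s_d\in(0,\tau)$ such that the $b(-s_i)$ form a basis, and define $G\in\mathcal S_0$ by
$$G^{-1}=\prod_{i=1}^d\big(I+\langle b(-s_i),\cdot\rangle b(-s_i)\big).$$
All inner products among $b$ and the $b(-s_i)$ are positive. Hence
$$G^{-1}b=b+\sum_i\gamma_ib(-s_i)\ \text{ with all }\gamma_i>0,\qquad\text{so}\qquad G^{-1}b\in\mathcal C.\tag{18}$$
Let $\Sigma\subset\mathcal S$ be the semigroup generated by $\mathcal S_0$ and $G^*PG$. The kernel of $G^*PG$ is the line through $G^{-1}b$.

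**Lemma 9.** If $0\notin\Sigma$, then the spectrum is odd-harmonic. If in addition $n=3$, then $\beta\le\beta_h$.

**Proof.** *A positivity relation.* The semigroup $\Sigma$ is closed under adjoints. It is path-connected, because the path $G^*P_\vartheta G$, $0\le\vartheta\le1$, joins its singular generator to $\mathcal S_0$.

Let $X_0\in\Sigma$ have minimal rank $k$. Then $1\le k\le d-1$. Let $e$ span the range of the rank-one map $\wedge^kX_0$. For each $X\in\Sigma$, the matrix $X_0^*XX_0$ has rank $k$, so $\langle e,(\wedge^kX)e\rangle\ne0$. By connectedness this number is positive, and therefore
$$\langle e,(\wedge^kX)e\rangle\ge0\qquad(X\in\mathcal S).\tag{19}$$

Put $\ell=d-k$. For $\mathbf t\in\mathbb R^\ell$, use the Hodge star to define
$$W(\mathbf t)=\star\big(b(t_1)\wedge\dots\wedge b(t_\ell)\big),\qquad D(\mathbf t)=\langle e,W(\mathbf t)\rangle .$$
By the Kalman condition, the $W(\mathbf t)$ span $\wedge^k\mathbb R^d$. So the analytic function $D$ is nonzero on a dense set.

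If $W(\mathbf t)\ne0$, let $Q_{\mathbf t}$ be the orthogonal projection onto $\{b(t_1),\dots,b(t_\ell)\}^\perp$. It belongs to $\mathcal S$, by Lemma A1 applied to the projections $e^{t_iA}Pe^{-t_iA}$. Moreover, $\wedge^kQ_{\mathbf t}$ is the orthogonal projection onto the line through $W(\mathbf t)$. Applying (19) to $Q_{\mathbf t}XQ_{\mathbf t'}$ yields
$$D(\mathbf t)D(\mathbf t')\,\langle W(\mathbf t),(\wedge^kX)W(\mathbf t')\rangle\ge0\qquad(X\in\mathcal S).\tag{20}$$
This also holds trivially when either $W$ vanishes.

Suppose that $D$ takes both signs in every neighborhood of $\mathbf t$. Then (20) with $X=I$ gives $\langle W(\mathbf t),W(\mathbf t')\rangle=0$ for a dense set of $\mathbf t'$, so $W(\mathbf t)=0$. Thus $D$ can change sign only where $W$ vanishes.

*Location of the sign changes.* Let
$$\Lambda=\{t:b(t)=\pm b\}=\{t:e^{tA}=\pm I\}.$$
This is a discrete subgroup of $\mathbb R$. The hyperplanes $t_i-t_j\in\Lambda$ $(i\ne j)$ cut $\mathbb R^\ell$ into open chambers. We claim that $D$ does not change sign within a chamber. By Lemma A2, it suffices to show that $W$ cannot vanish on a hypersurface $M$ inside a chamber.

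Suppose that it does. Let $\nu$ be minimal such that some $\nu$ of the $b(t_i)$ are dependent throughout a nonempty open subset of $M$. After relabelling and shrinking $M$, we have
$$\sum_{i\le\nu}\gamma_i(\mathbf t)\,b(t_i)=0$$
with smooth nowhere-zero coefficients, and the span $Y$ of these $\nu$ vectors has dimension $\nu-1$. No two $b(t_i)$ are parallel in a chamber, so $\nu\ge3$.

Differentiating along $M$ gives $\sum_{i\le\nu}\gamma_i\dot t_iAb(t_i)\in Y$. The vectors $(\dot t_1,\dots,\dot t_\nu)$ fill a space of dimension at least $\nu-1$. Hence $\dim(Y+AY)\le\nu$. Also, some $\nu-1$ of these coordinates, say $t_1,\dots,t_{\nu-1}$, range over an open set as $\mathbf t$ varies in $M$. Therefore the $\nu+1$ vectors
$$b(t_1),\ Ab(t_1),\ b(t_2),\ Ab(t_2),\ b(t_3),\dots,b(t_{\nu-1})$$
are dependent on an open set, and by analyticity everywhere.

Pass to divided differences and let the distinct nodes tend to $0$. We find that $b,Ab,\dots,A^\nu b$ are dependent. Since $\nu\le\ell\le d-1$, this contradicts the Kalman condition, and the claim follows.

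*Determination of the spectrum.* Suppose that $\Lambda=\{0\}$. Fix $t_2,\dots,t_\ell$ so that $D$ is not identically zero as a function of $t_1$. All sufficiently large $t_1$ give points in one chamber, which contradicts Lemma A3.

We may therefore scale time so that $\Lambda=\pi\mathbb Z$. Then $e^{\pi A}=\epsilon I$ with $\epsilon=\pm1$, and all $\omega_j$ are integers. Replacing $e$ by $-e$ if necessary, assume that $D\ge0$ on the chamber
$$O=\{t_1<\dots<t_\ell<t_1+\pi\}.$$
The map $\mathbf t\mapsto(t_2,\dots,t_\ell,t_1+\pi)$ preserves $O$ and multiplies $D$ by $\epsilon(-1)^{\ell-1}$. Hence $\epsilon=(-1)^{\ell-1}$.

Let $\Delta=\prod_{i<j}\sin(t_j-t_i)$. The product $D\Delta$ is symmetric, $\pi$-periodic in each variable, and nonnegative on $O$. It is therefore nonnegative everywhere and has positive mean.

By Vandermonde's formula, the frequency vector of each Fourier monomial of $\Delta$ is a permutation of
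$$(\ell-1,\ \ell-3,\ \dots,\ 1-\ell).$$
In each variable, $D$ has only the frequencies $\pm\omega_j$. Since the mean is nonzero, all the displayed numbers occur among the $\pm\omega_j$. None of the $\omega_j$ is zero, so $\ell$ is even. It follows that $|\omega_1|=1$ and $\epsilon=-1$, so all $\omega_j$ are odd. Finally, $2\le\ell\le d-1$ gives $n\ge3$.

*Three levels.* Here $k=\ell=2$. Since $D>0$ on a dense subset of $O$, we may drop the two factors $D$ from (20) for $\mathbf t,\mathbf t'\in O$.

Take $\mathbf t=(0,s)$, $\mathbf t'=(0,s')$ and $X=e^{tA'}P$, which belongs to $\mathcal S$ by Lemma A1. We have $W(0,s)=\sin s\,\star(b\wedge v(s))$, and this represents a plane in $\Pi$. The rotation $e^{tA'}$ fixes $b$ and commutes with $\star$. Hence, by continuity,
$$\langle v(s),e^{tA'}v(s')\rangle\ge0\qquad(s,s'\in[0,\pi],\ t\in\mathbb R).$$

The space $\Pi$ is three-dimensional, and the kernel of $A'$ in $\Pi$ is $\mathbb Ra$. Taking $s=s'=0$ and a half-turn about $a$ gives $\cos2\varphi\ge0$, that is, $\chi\le2$. Taking $t=s'=0$ gives
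$$b_1^2\sin s+hb_2^2\sin hs\ge0\qquad(0<s<\pi).$$
At $s=3\pi/(2h)$ this implies $h\beta^2\le1$. By (16), $\beta\le\beta_h$. ∎

**Theorem 10.** Suppose that the spectrum is not odd-harmonic, or that $n=3$, $|\omega_2/\omega_1|=h$ is odd and $\beta>\beta_h$. Then, for every $B$ and every $u_{\max}>0$, each initial state is steered to the target in finite time by a smooth monotone control with $|u|\le u_{\max}$. Moreover, $T_{\rm loc}<\infty$.

**Proof.** *States near the target.* By Lemma 9, some product of generators of $\Sigma$ is zero. Apply its factors in turn to a unit vector $x$. Just before the vector first vanishes, it is a nonzero multiple of $G^{-1}b$, and so lies in the open cone $\mathcal C$. Hence some transition matrix $X$ of (17), with a smooth gain $\kappa$ vanishing near the endpoints, satisfies $Xx\in\mathcal C$.

The feedback $u=-\kappa(t)y$ sends a small $w$ to $Xw+O(|w|^2)$. For directions near $x$, Lemma 8 completes the transfer. Finitely many such neighborhoods cover the unit sphere. Thus all small $w$ reach $0$ within a common time, with amplitude $O(|w|)$.

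*States with $\psi_0\ne0$.* Use $u=-\kappa(t)y$, where $\kappa\ge0$ is smooth, $1$-periodic, not identically zero, and zero near the integers. Take $\kappa$ small enough that $\|\kappa\|_\infty r_0\le u_{\max}$.

If $r$ does not decrease over a period, then (5) gives $\kappa y^2\equiv0$. In that case $u\equiv0$, and $\langle b,e^{tA}w\rangle$ vanishes on an interval, so $w=0$. Hence the continuous period map strictly decreases every nonzero $r$. By compactness its iterates tend to $0$, and the first case applies after finitely many periods.

*States with $\psi_0=0$.* By (3), free evolution reaches a state with $b^{\mathrm T}z\ne0$. Now apply a small nonnegative smooth pulse. Take it so short that the argument of $b^{\mathrm T}z$ varies by less than $\pi/2$. Since $\dot\psi_0=-u\,b^{\mathrm T}z$, the modulus $|\psi_0|$ is nondecreasing and becomes positive.

All the controls vanish near the junctions, so their concatenation is smooth. ∎

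**Corollary 11.** Assume (3).

(i) For a fixed $H_0$, we have $T_{\rm loc}<\infty$ for all $b$ and $B$ if and only if the spectrum is not odd-harmonic.

(ii) Let $n=3$, $|\omega_1|=1$ and $|\omega_2|=h$, with $h$ odd. For every $B$, we have $T_{\rm loc}=\infty$ if $\beta<\beta_h$, and $T_{\rm loc}<\infty$ if $\beta>\beta_h$.

(iii) Let $n=3$, $|\omega_1|=1$ and $|\omega_2|=h+\delta$, with $h\ge3$ odd. Fix $B$ and $\beta<\beta_h$. Then, for all sufficiently small $\delta\ne0$,
$$\frac c{|\delta|}\le T_{\rm loc}\le\frac C{|\delta|}.$$

**Proof.** Theorems 6 and 10, together with (16), give everything except the upper bound in (iii).

Choose $\tau$ and the $s_i$ at $\delta=0$; they remain admissible for small $\delta$. By (18) and continuity, there is a fixed open cone $\mathcal C'=-\mathcal C'$ such that $G^{-1}b\in\mathcal C'\subset\mathcal C$ for all small $\delta$.

Fix one small irrational detuning. The proof of Theorem 10 gives finitely many elements of its semigroup $\mathcal S_0$ such that each unit vector is mapped into $\mathcal C'$ by one of them. By compactness, this property survives small perturbations of these elements. Each element is a fixed finite product of maps $P_\vartheta$ and diagonal unitary matrices.

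At detuning $\delta$, any diagonal unitary is within $2\pi|\delta|$ of a free evolution of duration at most $2\pi(1+1/|\delta|)$. To see this, match the first phase and then add multiples of $2\pi$ to the time. Each $P_\vartheta$ is approximated as closely as needed by a pulse of duration at most $1$. So, for small $\delta$, all the products are realized accurately enough in time $C/|\delta|$. Lemma 8 then completes the transfer as before. ∎

## 5 Examples

Consider the V-type system
$$H_0=\begin{bmatrix}0&0&0\\0&1&0\\0&0&3\end{bmatrix},\qquad H_1=\begin{bmatrix}0&1&\beta\\1&0&0\\\beta&0&0\end{bmatrix},\qquad\beta>0,$$
with the ground state as target. Rephasing the basis and rescaling $u$ give (2) with $B=0$.

The three transition frequencies are distinct and the coupling graph is connected, so the system is controllable [15]. Its linearization is also controllable. Without the monotonicity requirement, the least transfer time therefore tends to zero as the initial state approaches the target.

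With monotonicity, the outcome depends on the threshold $\beta_3=(4-\sqrt7)/3\approx0.4514$.

For $\beta=2/5$, we have $\chi=1+(80/87)^2<2$. Take
$$|\psi(0)\rangle=\cos\gamma\,|0\rangle+\sin\gamma\,|2\rangle$$
with $\gamma>0$ sufficiently small. By Theorem 6(c), every monotone control satisfies $V(t)\ge ce^{-Ct}\sin^2\gamma$ for all $t$. This includes the fractional-power law of [1] with every gain and every exponent.

For $\beta=1/2$, we have $\chi=1+(16/15)^2>2$. By Theorem 10, every initial state reaches the ground state exactly under a smooth monotone field of arbitrarily small amplitude.

If the top energy is $5$ or $7$ instead of $3$, formula (15) gives the thresholds $\beta_5\approx0.2183$ and $\beta_7\approx0.1491$.

## 6 Conclusion

Finite-time control with monotone fidelity does not extend to all controllable multilevel systems. For one field and a controllable linearization, the odd-harmonic spectra are exactly those for which the local settling time can be infinite. For three levels, the change occurs at an explicit coupling ratio.

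Two cases remain open: the critical value $\beta=\beta_h$, and whether the settling time in Theorem 6 can be infinite for an individual state when $n\ge4$. The obstruction concerns the infidelity and its increasing functions. It does not exclude designs that use another Lyapunov function or additional fields.

## Appendix: Standard facts used in Section 4

**Lemma A1.** Let $Q_1,\dots,Q_\ell$ be orthogonal projections in a Euclidean space. Then $(Q_1\cdots Q_\ell)^j$ converges, as $j\to\infty$, to the orthogonal projection onto the intersection of their ranges [16]. Also, $(Pe^{tA/j}P)^j\to e^{tPAP}P$.

The second statement is the finite-dimensional Zeno limit. It follows from the expansion $Pe^{tA/j}P=I+tA'/j+O(j^{-2})$ on the range of $P$.

**Lemma A2.** Let a real-analytic map on a connected open set $O\subset\mathbb R^\ell$ be not identically zero. If its zero set contains no hypersurface, then the complement of that zero set in $O$ is connected.

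By Łojasiewicz's structure theorem [17], the zero set is a locally finite union of analytic submanifolds. Here they all have codimension at least two, so paths can be perturbed to avoid them.

**Lemma A3.** Let $f$ be a real-valued finite linear combination of functions $e^{i\lambda t}$ with real $\lambda\ne0$. If $f$ does not change sign on some half-line, then $f\equiv0$.

Indeed, $|f|$ then has mean zero on that half-line. So does $f^2$, whose mean is the sum of the squared moduli of the coefficients.
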